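# DIFFUSIONS WITH MEASUREMENT ERRORS: A SHORT PROOF OF THE GLOTER–JACOD THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion is sampled on $[0,1]$ with step $1/n$, and independent Gaussian errors of known variance $\rho_n$ are added to the sample. Gloter and Jacod showed that a parameter of the diffusion coefficient can be estimated with the rate and variance that are optimal for Gaussian martingales. We give a short proof of their theorem, under the same hypotheses and for all three noise regimes at once. The behaviour of the contrast is read from a single block of observations, and cancellation between blocks is needed only for the score at the true value.

**Mathematics Subject Classification.** 60J60, 62F12, 62M05.

*Keywords and phrases:* diffusion coefficient, noisy observations, stable convergence.

## 1. INTRODUCTION AND RESULTS

**1)** The purpose of this note is to simplify the proof of the main theorem of Gloter and Jacod [4], which complements their lower bound in [3]. The closest later works are Ogihara [8], who extends their method to nonsynchronous data, and Reiß [9], Bibinger and Reiß [2] and Altmeyer and Bibinger [1], who estimate integrated volatility. The stable limit theorems of [1] and [8] concern a fixed noise level, and we know of no proof of the full statement other than the original one.

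**2)** Let $\Theta$ be a compact interval. Under $P_\theta$, $\theta\in\Theta$, the process $X$ solves
$$dX_t=b_t\,dt+\sqrt{c(\theta,t,X_t)}\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
with an arbitrary initial law. Here $W$ is a Brownian motion and $b$ is a non-anticipative functional of $(X,W)$. Dots denote derivatives in the parameter. The two hypotheses are those of [4].

**Hypothesis (HS):** The function $c$ is positive on $\Theta\times[0,1]\times\mathbb R$. The functions $c,\dot c,\ddot c$, their first two derivatives in $x$, and $\partial_tc$ exist and are continuous. The drift $b$ is optional and locally bounded.

**Hypothesis (HI):** (i) For each $\zeta\neq\theta$, the event $\{c(\zeta,t,X_t)=c(\theta,t,X_t)\ \forall t\}$ is $P_\theta$-null. (ii) The event $\{\dot c(\theta,t,X_t)=0\ \forall t\}$ is $P_\theta$-null.

Let $W'$ be a Brownian motion independent of $(X,W)$, and let $\rho_n>0$ be known. The data are
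$$Y_i=X_{i/n}+\sqrt{\rho_n}\,U_i,\qquad U_i=\sqrt n\,(W'_{(i+1)/n}-W'_{i/n}),\qquad 0\le i\le n.$$
We assume that $\sup_n\rho_n<\infty$ and $n\rho_n\to u\in[0,\infty]$, and we put
$$\begin{aligned}
u_n&=n^{-1/2}, & \gamma(v)&=\frac{v+2u}{2\,(v(v+4u))^{3/2}} &&\text{if } 0\le u<\infty,\\
u_n&=(\rho_n/n)^{1/4}, & \gamma(v)&=\frac1{8v^{3/2}} &&\text{if } u=\infty.
\end{aligned}$$
With $c_t=c(\theta,t,X_t)$, the information defined in [4, (1.5)] is
$$I(\theta)=\int_0^1\gamma(c_t)\,\dot c(\theta,t,X_t)^2\,dt .$$

**3)** Let $N$ be a standard normal variable, defined on an extension of $(\Omega,\mathcal F,P_\theta)$ and independent of $\mathcal F$. We say that $V_n\to V$ *stably* if $E(\Phi f(V_n))\to E(\Phi f(V))$ whenever $\Phi$ is bounded and $\mathcal F$-measurable and $f$ is bounded and continuous.

**Theorem 1.1** (Gloter and Jacod). *Under (HS) and (HI) there are estimators $\hat\theta_n$ such that $\hat\theta_n\to\theta$ in $P_\theta$-probability and, when $\theta$ is interior to $\Theta$,*
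$$u_n^{-1}(\hat\theta_n-\theta)\to I(\theta)^{-1/2}N\quad\text{stably under }P_\theta .$$

**Remarks.** 1) In [4] the contrast and its first two derivatives are compared with those of an auxiliary contrast, through three martingale estimates. This is followed by two laws of large numbers, an equicontinuity lemma and a computation of the limit contrast in each regime. We replace these steps by the identity (5.1), whose error term is uniformly negligible *in each block*. The triangle inequality then gives convergence of the contrast in $C^2(\Theta)$, to a limit which is visibly nonnegative. The remainders in the score are handled by one elementary rule (Lemma 4.2).

2) The last step of [4] uses that the limit contrast has a unique minimum, which means that
$$\text{a.s., no }\zeta\ne\theta\text{ satisfies }c(\zeta,t,X_t)=c_t\text{ for all }t.\tag{1.2}$$
When (1.2) holds, our proof applies to the very estimator of [4], and Lemma 6.1 can be skipped. However, the null set in (HI)(i) depends on $\zeta$, and an example in Section 6 shows that (HI) does not imply (1.2). To obtain the theorem under (HI) as stated, we select a critical point of the contrast with a little more care.

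3) The contrast, the removal of the drift, the freezing of the coefficient on a block, and the use of Jacod's limit theorem with a parity argument all come from [4], although no result of that paper is assumed. Viewing one block as a local estimate of $c_t$ is the idea of the spectral method [9, 2, 1]. Bounding a supremum through a derivative is a standard device, used for instance in [8]. Choosing the root nearest to a consistent estimator is classical [7, Chapter 6].

Section 2 defines the estimators. Section 3 states the properties of the contrast that we need and reduces them to bounded coefficients. They are proved in Sections 4 and 5, and Section 6 concludes.

## 2. CONSTRUCTION OF THE ESTIMATORS

We cut the sample into $l=[n/k]$ blocks of $k$ observations and set $h=k/n$, $t_m=mh$. The index $n$ is often omitted. The integer $k$ is chosen so that
$$\kappa:=u_n/\sqrt h\to0,\qquad h/u_n\to0;\tag{2.1}$$
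for instance $k=[nu_n^{3/2}]$. The number $\kappa^2k=nu_n^2$ equals $1$ if $u<\infty$ and $\sqrt{n\rho_n}$ if $u=\infty$. Hence
$$k\to\infty,\qquad \sqrt h\le C\kappa,\qquad \rho_n/k\le Ch.\tag{2.2}$$
Throughout, $n$ is large and $C$ denotes constants independent of $n$ and of the other indices. Sums over $i$ or $j$ run from $1$ to $k-1$, and sums over $m$ from $1$ to $l-1$.

We estimate $X_{t_m}$ from the preceding block by $\hat X_m=\frac1{k-1}\sum_iY_{(m-1)k+i}$. The noise in this average is centered Gaussian with variance at most $Ch$, so its fourth moments, summed over $m$, are at most $Ch$. Since $X$ is continuous,
$$\max_m|\hat X_m-X_{t_m}|\to0\quad\text{in probability.}\tag{2.3}$$

The covariance matrix of $(U_i-U_{i-1})_{1\le i<k}$ has the orthonormal eigenvectors $(p_{ij})_i$, where $p_{ij}=\sqrt{2/k}\,\sin(ij\pi/k)$, with eigenvalues $2(1-\cos(j\pi/k))$. Put
$$\xi_{m,j}=\sqrt n\sum_ip_{ij}(Y_{mk+i}-Y_{mk+i-1}),\qquad \lambda_j=2n\rho_n\Big(1-\cos\frac{j\pi}k\Big).$$
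If $X$ were a Brownian motion with variance parameter $v$, the $\xi_{m,j}$ would be independent $\mathcal N(0,v+\lambda_j)$. This suggests setting $\hat c_m(\zeta)=c(\zeta,t_m,\hat X_m)$ and
$$L_m(v)=\frac{\kappa^2}2\sum_j\Big(\frac{\xi_{m,j}^2}{v+\lambda_j}+\log(v+\lambda_j)\Big),\qquad
\Gamma_n(\zeta)=h\sum_mL_m(\hat c_m(\zeta)).\tag{2.4}$$
Up to an additive constant, $\Gamma_n$ is $u_n^2/2$ times the contrast minimized in [4].

Let $\tilde\theta_n$ minimize $\Gamma_n-\sqrt\kappa\,\ddot\Gamma_n$ over $\Theta$. Let $Z_n$ consist of the zeros of $\dot\Gamma_n$ and the endpoints of $\Theta$. *Our estimator $\hat\theta_n$ is the point of $Z_n$ nearest to $\tilde\theta_n$.* In both choices, ties are broken by taking the smallest candidate.

## 3. REDUCTION TO BOUNDED COEFFICIENTS

Fix $\theta$ and write $P=P_\theta$. Let $(\mathcal F_t)$ be the usual filtration generated by $X$ and the planar Brownian motion $B=(W,W')$. Define
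$$H(a,v)=\int_a^v(y-a)\gamma(y)\,dy,\qquad \Gamma(\zeta)=\int_0^1H\big(c_t,c(\zeta,t,X_t)\big)\,dt.\tag{3.1}$$

**Proposition 3.1.** *Under (HS):*

*(a) $\Gamma_n-\Gamma_n(\theta)\to\Gamma$ in probability, for the norm of $C^2(\Theta)$;*

*(b) $\Gamma_n(\theta)-\min_\Theta\Gamma_n=O_P(\kappa)$;*

*(c) $u_n^{-1}\dot\Gamma_n(\theta)\to I(\theta)^{1/2}N$ stably.*

Hypothesis (HI) plays no part here, so we may truncate the coefficient freely.

**Hypothesis (HS′):** In addition to (HS), $b=0$, the function $c$ takes its values in a compact interval $J\subset(0,\infty)$, and all derivatives listed in (HS) are bounded.

**Lemma 3.2.** *It suffices to prove Proposition 3.1 under (HS′).*

*Proof.* For $q\ge1$ let $\chi$ be smooth with compact support and $\chi(x)=x$ for $|x|\le q+1$. The coefficient $c^q(\zeta,t,x)=c(\zeta,t,\chi(x))$ is as in (HS′). With $\inf\emptyset=\infty$, put
$$T_q=\inf\Big\{t\le1:|X_t|+\int_0^t\frac{b_s^2}{c_s}ds\ge q\Big\},\qquad W^q_t=W_t+\int_0^{t\wedge T_q}\frac{b_s}{\sqrt{c_s}}\,ds .$$
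By Girsanov's theorem, $(W^q,W')$ is a Brownian motion under a probability $Q$ equivalent to $P$. Let $X^q$ solve $dX^q_t=\sqrt{c^q(\theta,t,X^q_t)}\,dW^q_t$ with $X_0^q=X_0$. This model satisfies (HS′) under $Q$. Assertions (a)–(c) therefore hold for it under $Q$, and also under $P$, since they are invariant under an equivalent change of measure.

On $\{T_q=\infty\}$ we have $X^q=X$ by pathwise uniqueness. On this set the two models have the same $\Gamma$ and $I(\theta)$. By (2.3) they also have the same $\Gamma_n$ there, outside an event whose probability tends to $0$. Since $P(T_q=\infty)\to1$ as $q\to\infty$, the lemma follows. $\square$

## 4. PRELIMINARY ESTIMATES

In this section and the next we assume (HS′). Then $X$ is a strong solution, so $(\mathcal F_t)$ is generated by $X_0$ and $B$. We write $E_m=E(\,\cdot\mid\mathcal F_{t_m})$.

### 4.1. One Riemann sum

**Lemma 4.1.** *The functions $\gamma_n(v)=\frac{\kappa^2}2\sum_j(v+\lambda_j)^{-2}$ converge to $\gamma$, together with all their derivatives, uniformly on compact subsets of $(0,\infty)$.*

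*Proof.* Let $r=n\rho_n$. By monotonicity of the integrand below, $\sum_j(v+\lambda_j)^{-2}$ differs by at most $v^{-2}$ from
$$\frac k\pi\int_0^\pi\frac{dx}{(v+2r(1-\cos x))^2}=k\,\frac{v+2r}{(v(v+4r))^{3/2}} .$$
Since $\kappa\to0$, and $\kappa^2k$ is $1$ or $\sqrt r$ according as $u<\infty$ or $u=\infty$, we get $\gamma_n(v)\to\gamma(v)$. Moreover $|\gamma_n^{(p)}(v)|\le(p+1)!\,a^{-p}\gamma_n(a)$ for $v\ge a>0$, so Ascoli's theorem gives the rest. $\square$

### 4.2. Small arrays

We call an array $(\alpha_m)$ *small* if $\alpha_m$ is $\mathcal F_{t_{m+1}}$-measurable and
$$|E_m\alpha_m|+E_m|\alpha_m|^2\le Ch .$$

**Lemma 4.2.** *Let $(\alpha_m)$ be a small array, possibly vector-valued.*

*(i) Its sum over the blocks is bounded in $L^2$.*

*(ii) If $V_m$ is $\mathcal F_{t_m}$-measurable and the functions $F_m$ have first and second derivatives bounded by $C$, then $F_m(V_m+\alpha_m)-F_m(V_m)$ is small.*

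*Proof.* (i) There are at most $1/h$ terms. Their conditional means are $O(h)$, and the variables $\alpha_m-E_m\alpha_m$ are orthogonal with second moments $O(h)$.

(ii) The difference is at most $C|\alpha_m|$ in absolute value, and lies within $C|\alpha_m|^2$ of $\nabla F_m(V_m)\cdot\alpha_m$. $\square$

For $s\in[t_m,t_{m+1}]$ the martingale increment $X_s-X_{t_m}$ is small, uniformly in $s$. Averaging and using (2.2) gives the first claim below. Part (ii) and the boundedness of $\partial_tc$ give the second:
$$\hat X_{m+1}-X_{t_m}\ \text{ is small};\qquad c_s-c_{t_m}\ \text{ is small, uniformly in }s\in[t_m,t_{m+1}].\tag{4.1}$$

### 4.3. Quadratic forms in one block

**Lemma 4.3.** *Let $w_{m,j}$ be $\mathcal F_{t_m}$-measurable, with $|w_{m,j}|\le C\kappa^2(1+\lambda_j)^{-2}$. Then*
$$\sum_jw_{m,j}\,(\xi_{m,j}^2-c_{t_m}-\lambda_j)=e_m+\alpha_m,\tag{4.2}$$
*where $(\alpha_m)$ is small and*
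$$E_me_m=0,\qquad E_m\big(e_m(B_{t_{m+1}}-B_{t_m})\big)=0,\tag{4.3}$$
$$E_me_m^2=2\sum_jw_{m,j}^2(c_{t_m}+\lambda_j)^2,\qquad E_me_m^4\le C\kappa^4.\tag{4.4}$$
*In particular, the $L^1$ norm of (4.2) is at most $C\kappa$.*

*Proof.* We drop $m$ from $w_{m,j}$ and $\xi_{m,j}$. Since $\gamma_n(1)$ is bounded,
$$\sum_j|w_j|\le C,\qquad\sum_jw_j^2(1+\lambda_j)^2\le C\kappa^2.\tag{4.5}$$
Let $f_j$ equal $\sqrt n\,p_{ij}$ on $(t_m+\frac{i-1}n,t_m+\frac in]$ for $1\le i<k$, and $0$ elsewhere. These functions are orthonormal, and
$$\xi_j=M_j+\sqrt{\lambda_j}\,N_j,\qquad M_j=\int f_j(s)\sqrt{c_s}\,dW_s .$$
Here the $N_j$ are independent standard normal variables, linear in the increments of $W'$ on $[t_m,t_{m+1}]$, and hence independent of $(\mathcal F_{t_m},W)$. Put
$$\bar M_j=\sqrt{c_{t_m}}\int f_j\,dW,\qquad \bar\xi_j=\bar M_j+\sqrt{\lambda_j}\,N_j,\qquad e_m=\sum_jw_j(\bar\xi_j^{\,2}-c_{t_m}-\lambda_j).$$
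Given $\mathcal F_{t_m}$, the $\bar\xi_j$ are independent $\mathcal N(0,c_{t_m}+\lambda_j)$, and $e_m$ is an even function of the increments of $B$ after $t_m$. This gives (4.3), the formula for $E_me_m^2$, and $E_me_m^4\le C(E_me_m^2)^2\le C\kappa^4$.

The remainder is
$$\alpha_m=\sum_jw_j(M_j^2-\bar M_j^2)+2\sum_jw_j\sqrt{\lambda_j}\,N_j(M_j-\bar M_j).\tag{4.6}$$
By Itô's isometry and (4.1),
$$|E_m(M_j^2-\bar M_j^2)|=\Big|\int f_j(s)^2\,E_m(c_s-c_{t_m})\,ds\Big|\le Ch .$$
The function $\sqrt c$ is bounded and Lipschitz in $(t,x)$. So the Burkholder–Davis–Gundy and Jensen inequalities give $E_m(M_j+\bar M_j)^4\le C$ and
$$E_m(M_j-\bar M_j)^4\le C\int f_j(s)^2\,E_m\big(h+|X_s-X_{t_m}|\big)^4ds\le Ch^2 .$$
By Cauchy–Schwarz, $M_j^2-\bar M_j^2$ is therefore small, uniformly in $j$. By (4.5), so is the first sum in (4.6). The second term in (4.6) has conditional mean $0$ and conditional variance $4\sum_jw_j^2\lambda_jE_m(M_j-\bar M_j)^2\le Ch$. Thus $(\alpha_m)$ is small. The last claim follows from $\sqrt h\le C\kappa$. $\square$

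## 5. ASYMPTOTIC BEHAVIOUR OF $\Gamma_n$

Differentiating (2.4) gives the identity on which the proof rests:
$$L_m'(v)=\gamma_n(v)(v-c_{t_m})-\varepsilon_m(v),\qquad
\varepsilon_m(v)=\frac{\kappa^2}2\sum_j\frac{\xi_{m,j}^2-c_{t_m}-\lambda_j}{(v+\lambda_j)^2}.\tag{5.1}$$

**Lemma 5.1.** *Assertions (a) and (b) of Proposition 3.1 hold.*

*Proof.* For $v\in J$, each of $\varepsilon_m(v)$, $\varepsilon_m'(v)$, $\varepsilon_m''(v)$ has the form (4.2), so its $L^1$ norm is at most $C\kappa$, uniformly in $v$. Since $\sup_J|g|\le|g(\min J)|+\int_J|g'|$ for any $C^1$ function $g$,
$$E\sup_J\big(|\varepsilon_m|+|\varepsilon_m'|\big)\le C\kappa.\tag{5.2}$$
Define $H_n$ as in (3.1), with $\gamma_n$ in place of $\gamma$. Integrating (5.1) gives $\Gamma_n-\Gamma_n(\theta)=K_n-K_n(\theta)-R_n$, where
$$K_n(\zeta)=h\sum_mH_n\big(c_{t_m},\hat c_m(\zeta)\big),\qquad R_n(\zeta)=h\sum_m\int_{\hat c_m(\theta)}^{\hat c_m(\zeta)}\varepsilon_m(v)\,dv .$$
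By (5.2) and the triangle inequality, $E\|R_n\|_{C^2}\le C\kappa$. By Lemma 4.1, (2.3) and the uniform continuity of $c,\dot c,\ddot c$ on compact sets, the Riemann sums $K_n,\dot K_n,\ddot K_n$ converge in probability to $\Gamma,\dot\Gamma,\ddot\Gamma$, uniformly on $\Theta$. Since $\Gamma(\theta)=0$, this proves (a).

Next, $0\le H_n(a,v)\le C(v-a)^2$ on $J^2$, and $E(\hat X_m-X_{t_m})^2\le Ch$ by (4.1). Hence $\Gamma_n(\theta)-\min\Gamma_n\le K_n(\theta)+\sup|R_n|$, and the right side has expectation at most $C(h+\kappa)$. This proves (b). $\square$

For (c) we use the following case of Jacod's martingale limit theorem ([5, Theorem 3-2]; see also [6, Theorem 2.2.15]). *Let $(\mathcal F_t)$ be generated by $X_0$ and the Brownian motion $B$, and let $g\ge0$ be continuous and adapted. Suppose that the square-integrable variables $z_m$ are $\mathcal F_{t_{m+1}}$-measurable and satisfy the two identities (4.3), and that, in probability,*
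$$\sum_mE_mz_m^4\to0,\qquad\sum_{m:\,t_{m+1}\le t}E_mz_m^2\to\int_0^tg_s\,ds\quad(0\le t\le1).\tag{5.3}$$
*Then $\sum_mz_m\to(\int_0^1g_s\,ds)^{1/2}N$ stably.* The general theorem has a further condition on bounded martingales orthogonal to $B$. It is void here, because such martingales are constant in time.

**Lemma 5.2.** *Assertion (c) of Proposition 3.1 holds.*

*Proof.* Write $v_m=\hat c_m(\theta)$ and $d_m=\dot c(\theta,t_m,\hat X_m)$. Both are $\mathcal F_{t_m}$-measurable. By (5.1),
$$\frac{\dot\Gamma_n(\theta)}{u_n}=\frac h{u_n}\sum_mF_m(X_{t_m},\hat X_m)-\frac h{u_n}\sum_md_m\,\varepsilon_m(v_m),$$
where
$$F_m(x,y)=\dot c(\theta,t_m,y)\,\gamma_n\big(c(\theta,t_m,y)\big)\,\big(c(\theta,t_m,y)-c(\theta,t_m,x)\big).$$
The function $F_m$ vanishes on the diagonal, and its first two derivatives are bounded by $C$. So $F_m(X_{t_m},\hat X_m)$ is the increment of $F_m$ from the point $(X_{t_{m-1}},X_{t_{m-1}})$. By (4.1) and Lemma 4.2(ii) it is a small array, indexed by $m-1$.

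Lemma 4.3 with $w_{m,j}=-\frac{\kappa^2}2d_m(v_m+\lambda_j)^{-2}$ writes $-d_m\varepsilon_m(v_m)$ as $e_m$ plus a small array. Since $h/u_n\to0$, Lemma 4.2(i) yields
$$\frac{\dot\Gamma_n(\theta)}{u_n}=\sum_mz_m+o_P(1),\qquad z_m=\frac h{u_n}\,e_m=\frac{\sqrt h}\kappa\,e_m .$$
The $z_m$ satisfy (4.3). By (4.4) we have $E_mz_m^4\le Ch^2$ and
$$E_mz_m^2=h\,d_m^2\,\frac{\kappa^2}2\sum_j\frac1{(v_m+\lambda_j)^2}\Big(\frac{c_{t_m}+\lambda_j}{v_m+\lambda_j}\Big)^2 .$$
The last factor lies between $1$ and $(c_{t_m}/v_m)^2$. So by (2.3), $E_mz_m^2=h\,d_m^2\gamma_n(v_m)(1+o_P(1))$ uniformly in $m$. Lemma 4.1 and (2.3) now give (5.3) with $g_s=\gamma(c_s)\dot c(\theta,s,X_s)^2$. $\square$

Together with Lemma 3.2, this proves Proposition 3.1.

## 6. PROOF OF THEOREM 1.1 AND REMARK 2

We return to (HS) and (HI). Let $D_\zeta$ be the set of continuous paths $x$ such that $c(\zeta,t,x_t)=c(\theta,t,x_t)$ for all $t\in[0,1]$. By (3.1), $\Gamma\ge0$, and $\Gamma(\zeta)=0$ if and only if $X\in D_\zeta$. In that case
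$$\dot\Gamma(\zeta)=0,\qquad\ddot\Gamma(\zeta)=\int_0^1\gamma(c_t)\,\dot c(\zeta,t,X_t)^2dt.\tag{6.1}$$
In particular $\ddot\Gamma(\theta)=I(\theta)$, which is a.s. positive by (HI)(ii). The next lemma is needed only when (1.2) fails.

**Lemma 6.1.** *Almost surely, there is no $\zeta\ne\theta$ with $\Gamma(\zeta)=0$ and $\ddot\Gamma(\zeta)>0$.*

*Proof.* Suppose such a $\zeta$ exists. By (6.1) and continuity, $\dot c$ has no zero on some compact box $A\times[s,t]\times A'$, where $\zeta\in A\subset\Theta\setminus\{\theta\}$, $0<s<t$ and $X([s,t])\subset A'$. The box can be taken from a fixed countable family. So we fix one such box, and show that $X$ a.s. avoids the closed set
$$D=\Big\{x\in\bigcup_{\zeta\in A}D_\zeta:\ x([s,t])\subset A'\Big\}.$$

Let $\mu$ be the law of $X$ restricted to $D$. Take $x\in D\cap D_\zeta$ with $\zeta\in A$. On the box, $c$ is strictly monotone in the parameter. Hence any $y\in D$ that meets $x$ during $[s,t]$ also belongs to $D_\zeta$, which is $\mu$-null by (HI)(i). Therefore $(x_s-y_s)(x_t-y_t)>0$ for $\mu\otimes\mu$-almost all $(x,y)$.

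Let $S\subset\mathbb R^2$ be the support of the image of $\mu$ under $x\mapsto(x_s,x_t)$. By the preceding inequality, no two points of $S$ lie on a line of slope $-1$. Thus $S$ is Lebesgue-null.

Finally, $(X_s,X_t)$ has a density. Indeed, let $\Lambda(r,x)=\int_0^xc(\theta,r,y)^{-1/2}dy$ be the Lamperti transform. Itô's formula gives $d\Lambda(r,X_r)=dW_r+\beta_r\,dr$ with $\int_0^1\beta_r^2dr<\infty$. By Girsanov's theorem, after stopping as in Lemma 3.2, the pair $(\Lambda(s,X_s),\Lambda(t,X_t))$ has a density. The same holds for $(X_s,X_t)$, since a $C^1$ map of the plane sends null sets to null sets. So $P(X\in D)\le P((X_s,X_t)\in S)=0$. $\square$

**1) Consistency.** Arguing along subsequences, we may assume that the convergence in Proposition 3.1(a) is almost sure and, by (b), that $\Gamma_n(\theta)-\min\Gamma_n=o(\sqrt\kappa)$ a.s. By the definition of $\tilde\theta_n$,
$$\min\Gamma_n-\Gamma_n(\theta)\ \le\ \Gamma_n(\tilde\theta_n)-\Gamma_n(\theta)\ \le\ \sqrt\kappa\,\big(\ddot\Gamma_n(\tilde\theta_n)-\ddot\Gamma_n(\theta)\big).$$
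Every limit point $\zeta$ of $(\tilde\theta_n)$ therefore satisfies $\Gamma(\zeta)=0$ and $\ddot\Gamma(\zeta)\ge\ddot\Gamma(\theta)>0$. By Lemma 6.1, $\tilde\theta_n\to\theta$.

Moreover $\operatorname{dist}(\theta,Z_n)\to0$. This is trivial if $\theta$ is an endpoint of $\Theta$. Otherwise it holds because $\dot\Gamma$ changes sign at $\theta$ and $\dot\Gamma_n\to\dot\Gamma$. Hence
$$|\hat\theta_n-\theta|\le2|\tilde\theta_n-\theta|+\operatorname{dist}(\theta,Z_n)\to0.$$

**2) The limit law.** Let $\theta$ be interior. With probability tending to $1$ we have $\dot\Gamma_n(\hat\theta_n)=0$, that is,
$$\frac{\hat\theta_n-\theta}{u_n}\int_0^1\ddot\Gamma_n\big(\theta+w(\hat\theta_n-\theta)\big)\,dw=-\frac{\dot\Gamma_n(\theta)}{u_n}.$$
By Proposition 3.1(a) and consistency, the integral tends in probability to $I(\theta)>0$. Proposition 3.1(c) then gives the stable convergence, and Theorem 1.1 is proved. $\square$

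**3) Remark 2.** Under (1.2), $\theta$ is a.s. the only zero of $\Gamma$. Proposition 3.1(a) then shows directly that a minimizer of $\Gamma_n$, which is the estimator of [4], is consistent. Step 2 applies to it unchanged.

To see that (1.2) can fail, let $\Theta=[-\frac12,\frac12]$, $b=0$, and let $X_0$ be uniform on $\Theta$. Brownian paths are Hölder of order $1/4$, so we can choose $K$ such that $G=\{W_t^4\le Kt\ \forall t\le1\}$ has positive probability. Put
$$c(\zeta,t,x)=1+\zeta\,\psi\big((x-\zeta)^4-Kt\big),\qquad\psi(y)=e^{-1/y}\,1_{\{y>0\}}.$$
Hypothesis (HS) is clear. Hypothesis (HI) holds for every $\theta$, because each of the equations $c(\zeta,0,x)=c(\theta,0,x)$ (for $\zeta\ne\theta$) and $\dot c(\theta,0,x)=0$ has finitely many solutions $x$. For $\theta=0$, however, $X=X_0+W$. On $G$ the a.s. nonzero value $\zeta=X_0$ then gives $c(\zeta,t,X_t)=1=c_t$ for all $t$.

## REFERENCES

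[1] R. Altmeyer and M. Bibinger, Functional stable limit theorems for quasi-efficient spectral covolatility estimators. *Stochastic Process. Appl.* **125** (2015) 4556–4600.

[2] M. Bibinger and M. Reiß, Spectral estimation of covolatility from noisy observations using local weights. *Scand. J. Statist.* **41** (2014) 23–50.

[3] A. Gloter and J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Statist.* **5** (2001) 225–242.

[4] A. Gloter and J. Jacod, Diffusions with measurement errors. II. Optimal estimators. *ESAIM Probab. Statist.* **5** (2001) 243–260.

[5] J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, Séminaire de Probabilités XXXI. Springer, *Lecture Notes in Math.* **1655** (1997) 232–246.

[6] J. Jacod and P. Protter, *Discretization of Processes*. Springer, Heidelberg (2012).

[7] E.L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd edition. Springer, New York (1998).

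[8] T. Ogihara, Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. *Bernoulli* **24** (2018); arXiv:1412.8173.

[9] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** (2011) 772–802.
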